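\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Rset}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ind}{\mathbb I}
\newcommand{\sX}{\mathscr X}
\newcommand{\sR}{\mathscr R}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\sH}{\mathscr H}
\newcommand{\sM}{\mathscr M}
\newcommand{\sN}{\mathscr N}
\newcommand{\Rall}{\sR_{\mathrm{all}}}
\newcommand{\Ic}{\bar I_c}
\newcommand{\Rb}{\overline R}
\newcommand{\Rad}{\widehat{\mathfrak R}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

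\title{Learning to Reject with a Restricted Rejector:\\ Consistency without Minimizability Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mohri, Andor, Choi and Collins bounded the excess rejection loss of a rejector in terms of an exponential surrogate loss, for the family of all measurable rejectors. Known $\sH$-consistency bounds for smaller families contain a minimizability gap, which depends on the distribution and need not be small. We prove a bound without this gap, for the same surrogate and every convex family with a free bias term. The bound involves the surrogate estimation error, the norm of the competitor, and a distribution-free \emph{defect} of the family. We prove a lower bound for each of the three terms. It follows that a closed family admits a bound with only the first two terms, at every radius, if and only if it is stable under monotone contractions. Lipschitz, total variation and Laplacian balls qualify. Linear functions, Gaussian kernel balls and H\"older balls of order above one do not. We also correct the original bound, which fails for some parameter values.
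\end{abstract}

\section{Introduction}

When a language model is costly to retrain and its mistakes are costly to make, one can keep the model fixed and train a second one, the \emph{rejector}, to decide which outputs to withhold. The rejector is learned from a few manual annotations, so it must be regularized. It is also trained with a surrogate loss. What does minimizing the surrogate over a restricted family guarantee about the rejection loss?

The cost-based formulation of rejection is due to \citet{Chow}, and learning a separate rejector was proposed by \citet{Cortes}. \citet{MACC} treated the case of a fixed predictor. Their main theorem bounds the excess rejection loss by a multiple of the square root of the excess surrogate loss, both measured against all measurable functions. It belongs to a line of work that includes \citet{Zhang}, \citet{BJM} and \citet{Scott}.

Later work extended such guarantees to several experts \citep{TwoStage}, showed that the square root is unavoidable for smooth losses with positive curvature \citep{Growth}, and refined it under noise conditions \citep{Enhanced}. Other smooth losses achieve linear bounds \citep{Cao,LinearCore}. For a restricted family, these results follow the framework of \citet{Awasthi} or compare with the Bayes risk. Either way, a \emph{minimizability gap} or an approximation error is added to the estimation error. That term is large when the probability of a correct output is hard to approximate, even if a simple rule makes good decisions. It cannot be dropped for all families, since convex surrogates can fail badly for linear functions \citep{LongServedio,BenDavid}.

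We determine when it can be dropped. Let $\sR$ be a convex family with a free bias, and let $r\in\sR$ have surrogate estimation error at most $\e$. We show that, with a threshold drawn from a small explicit window around zero, the rejection loss of $r$ exceeds that of any acceptance rule $g$ by at most
\[
 \tfrac12\Psi^{-1}(\e)+3\|g\|_{\sR}+C_0\,\rho(\sR).
\]
Here $\Psi^{-1}(\e)=O(\sqrt\e)$ is the optimal bound for all measurable functions at small $\e$. The gauge $\|g\|_\sR$ is the norm of $g$ divided by $B$ when $\sR$ is a ball of radius $B$. The defect $\rho(\sR)$ depends neither on the distribution nor on the radius, and it vanishes for many common regularizers. Conversely, any positive defect of a closed family can be turned into a distribution on which surrogate minimization is worse than rejecting everything.

The closest earlier result is that of \citet{Blasiok}. They show that, for all but $O(k/\zeta)$ sizes $n$, an $\e$-minimizer of the squared loss over networks of size $n$ is $\sqrt{\zeta+\e}$-multicalibrated against networks of size $k$. They extend this to proper losses. Multicalibration in turn yields competitive decisions \citep{LossOI}. The exceptional sizes depend on the distribution, and can be avoided by penalizing size. We use their idea that a predictor beaten by a simple competitor can be improved inside a slightly larger family. Our bound holds at every radius, is linear in the complexity ratio, and has a converse. \citet{Kitagawa} show that only hinge losses remain consistent under arbitrary constraints on the acceptance set. Our constraints are on the scores, which leaves room for smooth losses.

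We borrow two other tools. Randomizing a threshold to obtain decision guarantees appears in work on smooth calibration \citep{Smooth}. Stability under contractions is the Markov property from the theory of Dirichlet forms \citep{BeurlingDeny,CiprianiGrillo}, and our converse uses a quantitative form of the invariance argument of \citet{Nagumo}.

Sections~\ref{sec:problem} to~\ref{sec:surrogate} describe the problem, the hypothesis sets and the surrogate. Section~\ref{sec:bound} gives the bound and its converse. Section~\ref{sec:application} shows how to enlarge an arbitrary family so that a bound without a gap holds. All proofs are in the appendix.

\section{Learning problem}
\label{sec:problem}

A pair $(x,a)\in\sX\times\{-1,+1\}$ is drawn from an unknown distribution, where $a=+1$ means that the fixed predictor is correct on $x$. Singletons of $\sX$ and all functions below are measurable. A rejector $r\colon\sX\to\Rset$ accepts when $r(x)>0$. For a cost $c\in(0,1)$, its loss is
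\[
 \ell_2(r,x,a)=\Ind_{a=-1}\Ind_{r(x)>0}+c\,\Ind_{r(x)\le0}.
\]
We write $R_\ell(r)=\E[\ell(r,x,a)]$, $\eta(x)=\Prob(a=+1\mid x)$ and
\[
 u(x)=\eta(x)-(1-c)\in[c-1,c].
\]
A \emph{rule} is a function $g\colon\sX\to[0,1]$, read as a probability of acceptance. Its \emph{coverage} is $\E[g]$ and its rejection loss is
\begin{equation}\label{eq:rule}
 \Rb(g)=\E[(1-\eta)g+c(1-g)]=c-\E[ug].
\end{equation}
Thus $R_{\ell_2}(r)=\Rb(\Ind_{r>0})$, and rejecting everything costs $c$.

\section{Hypothesis sets}
\label{sec:sets}

\subsection{Convex families with a free bias}

A set $\sR$ of rejectors is \emph{admissible} if it is convex, contains $0$, and is invariant under the addition of constants. Its gauge is
\[
 \|g\|_\sR=\inf\{t>0: g\in t\sR\}\in[0,\infty].
\]
The typical example is the unit ball of a seminorm that vanishes on constants. The ball of radius $B$ is then $B\sR$, and $\|g\|_{B\sR}=\|g\|_\sR/B$. We call $\sR$ \emph{closed} if it is closed in $\Rset^\sX$ for pointwise convergence. Closedness is needed only for the converse.

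\subsection{Markov sets and the defect}

A \emph{monotone contraction} is a non-decreasing $1$-Lipschitz map $\Rset\to\Rset$. An admissible set is \emph{Markov} if $\varphi\circ r\in\sR$ for all $r\in\sR$ and all monotone contractions $\varphi$. The following sets are Markov, as are their intersections and dilates:
\begin{itemize}
\item the set $\Rall$ of all measurable functions, and the non-decreasing functions for a partial order;
\item Lipschitz balls and H\"older balls of order at most one, for any pseudometric, such as the distance between fixed sentence embeddings;
\item balls $\{\sum_{i,j}w_{ij}|r(x_i)-r(x_j)|^p\le1\}$ with $w_{ij}\ge0$ and $p\ge1$, which include total variation and Laplacian regularization on graphs;
\item the feed-forward networks of unrestricted size in which each unit has incoming weights of $\ell^1$-norm at most one, a free bias, and any monotone contraction as its activation.
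\end{itemize}
Let $\dist$ denote distance in the supremum norm and let $\osc\chi=\sup\chi-\inf\chi$. The \emph{defect} $\rho(\sR)$ of an admissible set is the least $\rho\ge0$ such that
\begin{equation}\label{eq:defect}
 \dist(r-\chi\circ r,\sR)\le\rho\,\osc\chi
\end{equation}
for all $r\in\sR$ and all bounded monotone contractions $\chi$. Replacing $\chi$ by the midpoint of its range shows that $\rho(\sR)\le\frac12$. Rescaling $\chi$ shows that $\rho(B\sR)=\rho(\sR)$. A Markov set has defect zero, because $\mathrm{id}-\chi$ is a monotone contraction whenever $\chi$ is.

\section{Surrogate rejection loss}
\label{sec:surrogate}

We keep the surrogate of \citet{MACC} and their relation between $\alpha,\beta>0$:
\[
 \ell_1(r,x,a)=e^{\frac\alpha2[r(x)-a]}+ce^{-\beta r(x)},\qquad
 \frac{2\beta c}{\alpha}=\Ic:=ce^{\frac\alpha2}+(1-c)e^{-\frac\alpha2}.
\]
Put
\[
 A=e^{\frac\alpha2}-e^{-\frac\alpha2},\qquad \kappa=\frac{\alpha A}2,\qquad
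 \gamma=\frac{\alpha}{\alpha+2\beta}=\frac c{c+\Ic}.
\]
Since $\Ic>ce^{\alpha/2}$, we have $\beta>\alpha/2$ and $\gamma<\min\{\frac12,e^{-\alpha/2}\}$. The conditional surrogate risk of a score $s$, at a point where $u(x)=u$, is
\begin{equation}\label{eq:decomp}
 C(s,u)=(\Ic-Au)e^{\frac\alpha2s}+ce^{-\beta s}=C(0,u)+\Phi(s)-u\Lambda(s),
\end{equation}
where
\[
 \Phi(s)=\Ic(e^{\frac\alpha2s}-1)+c(e^{-\beta s}-1),\qquad \Lambda(s)=A(e^{\frac\alpha2s}-1).
\]
The function $\Phi$ is convex with $\Phi(0)=\Phi'(0)=0$. The function $\Lambda$ is convex and increasing with $\Lambda'(0)=\kappa$.

A \emph{window} is an interval $J=[\theta_-,\theta_+]$ of length $|J|>0$. We denote the projection onto $J$ by $\clip_J$ and set
\[
 \lambda_J=\Lambda(\theta_+)-\Lambda(\theta_-),\qquad
 \delta_J=\max_J\Phi-\min_J\Phi,\qquad \kappa_J=\Lambda'(\theta_-),
\]
\[
 q_J(s)=\frac{\Lambda(\clip_J(s))-\Lambda(\theta_-)}{\lambda_J}.
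\]
The inverse $q_J^{-1}\colon[0,1]\to J$ is increasing and Lipschitz, with constant $L_J=\lambda_J/\kappa_J\ge|J|$.

If the threshold $\theta$ is drawn with distribution function $q_J$, then
\[
 \Rb(q_J\circ r)=\E_\theta[R_{\ell_2}(r-\theta)].
\]
A bound on $\Rb(q_J\circ r)$ therefore also holds for the best fixed threshold in $J$. If $0\in J$, it holds for the threshold zero up to an additive $\Prob(r(x)\in J)$.

\section{$\sH$-consistency bound}
\label{sec:bound}

\subsection{Preliminaries}

Let $R^*_{\ell,\sR}=\inf_{r\in\sR}R_\ell(r)$ and $R^*_\ell=R^*_{\ell,\Rall}$. The \emph{estimation error} of $r\in\sR$ is $R_{\ell_1}(r)-R^*_{\ell_1,\sR}$. An admissible set contains the constants, so its minimizability gap in the sense of \citet{Awasthi} equals its approximation error:
\[
 \sM_{\ell_1,\sR}=R^*_{\ell_1,\sR}-R^*_{\ell_1}.
\]

\subsection{Calibration gaps}

The following lemma collects the facts we need about a single point. The formulas for $s_u$ and $\psi$ are those of \citet{MACC}.

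\begin{lemma}\label{lem:calibration}
For every $u\le c$, the function $C(\cdot,u)$ is strictly convex and is minimized at $s_u=-\frac{2\gamma}\alpha\log(1-Au/\Ic)$. Moreover,
\[
 \psi(u):=C(0,u)-C(s_u,u)=\Ic+c-Au-(\Ic+c)(1-Au/\Ic)^{1-\gamma}.
\]
The function $\Psi(t)=\psi(-t)$ is a convex increasing bijection of $[0,\infty)$, and
\begin{equation}\label{eq:inverse}
 \Psi^{-1}(\e)\le\frac1A\left(\sqrt{\frac{2\Ic\,\e}\gamma}+\frac\e\gamma\right).
\end{equation}
The two sides are asymptotically equal as $\e\to0$. For $u\in[c-1,c]$, we have $|s_u|\le1$ and $\Psi(|u|)\le\psi(u)\le\kappa$.
\end{lemma}

The standard pointwise argument \citep{BJM,Scott,Awasthi} then gives our baseline.

\begin{proposition}\label{prop:all}
Every rejector $r$ satisfies $\Psi(R_{\ell_2}(r)-R^*_{\ell_2})\le R_{\ell_1}(r)-R^*_{\ell_1}$. The value $\Psi(t)$ cannot be increased for any $t\in(0,1-c]$.
\end{proposition}

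The main theorem of \citet{MACC} has $\frac2A\sqrt{\Ic\e/\gamma}$ in place of $\Psi^{-1}(\e)$. This is loose by a factor $\sqrt2$ for small $\e$, and it can be false for large $\e$. Take their experimental values $\alpha=4$ and $c=0.07$, let $\eta\equiv0$, and let $r$ be a positive constant tending to zero. The excess rejection loss is $0.93$. The excess surrogate loss tends to $\Psi(0.93)\approx1.012$, for which their bound is about $0.71$. Their proof uses a Bernoulli-type inequality, established on $(0,1)$, at an argument that is about $10.5$ here.

\subsection{The desired guarantee}

For $r\in\sR$ with estimation error $\e$, Proposition~\ref{prop:all} gives the usual $\sH$-consistency bound $\Psi^{-1}(\e+\sM_{\ell_1,\sR})$. Increasing the radius does not make this small uniformly over distributions. For example, consider the $B$-Lipschitz functions on $\Rset$, and two equally likely points at which $u$ takes values $u_1\ne u_2$. As the points approach each other, the gap tends to
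\[
 \tfrac12\big(\psi(u_1)+\psi(u_2)\big)-\psi\big(\tfrac{u_1+u_2}2\big)>0,
\]
whatever the value of $B$.

We seek a bound against each fixed rule that tends to zero as $\e\to0$ and $B\to\infty$, uniformly over distributions. For $\e>0$, this requires some freedom in the threshold. Indeed, take $u_1=-u_2=t>0$ above, and a rejector of tiny amplitude with the wrong sign at both points. Its estimation error is arbitrarily small, but its loss at threshold zero is $c+t/2$. We use the following window.

\begin{lemma}\label{lem:window}
For $\e>0$, let $t=\Psi^{-1}(\e)$. Define $J_\e=[\theta_-,\theta_+]$ by $\theta_-=s_{-t}$ and $\Lambda(\theta_+)=-\Lambda(\theta_-)$. Then $0<\theta_+\le-\theta_-$, the length $|J_\e|$ is $\Theta(\sqrt\e)$ as $\e\to0$, and
\[
 \frac{\e+\delta_{J_\e}}{\lambda_{J_\e}}=\frac t2.
\]
If $t\le2$, then $\kappa_{J_\e}\ge\kappa/3$.
\end{lemma}

\subsection{Bound}

A pointwise argument compares $r$ with the Bayes score, and this is where the gap enters. We compare $r$ with a function built from $r$ and the competitor. It is obtained by removing the layer of $r$ that lies in the window and inserting the competitor in its place.

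\begin{proposition}\label{prop:layer}
Let $R_{\ell_1}(r)<\infty$, let $g$ be a rule and let $J$ be a window. Define
\[
 \widetilde r=r-\clip_J\circ\, r+q_J^{-1}\circ g.
\]
Then
\[
 \lambda_J\big[\Rb(q_J\circ r)-\Rb(g)\big]\le R_{\ell_1}(r)-R_{\ell_1}(\widetilde r)+\delta_J.
\]
\end{proposition}

In a Markov set, removing the layer does not increase the norm. Inserting $g$ increases it by an amount proportional to $\lambda_J$, which is also the factor on the left-hand side. The price of the competitor therefore stays bounded as the window shrinks. This leads to our main result.

\begin{theorem}\label{th:main}
Let $\sR$ be admissible and let the distribution be arbitrary. Let $r\in\sR$ have estimation error at most $\e$, and let $g$ be a rule with $\|g\|_\sR<\infty$. Put $V=R_{\ell_1}(0)-R^*_{\ell_1,\sR}$. Then $0\le V\le\kappa$ and, for every window $J$,
\begin{equation}\label{eq:general}
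 \Rb(q_J\circ r)-\Rb(g)\le\frac{\e+\delta_J}{\lambda_J}
 +\frac{V\|g\|_\sR+\beta R^*_{\ell_1,\sR}\,\rho(\sR)}{\kappa_J}.
\end{equation}
In particular, let $C_0=3\beta(e^{\alpha/2}+c)/\kappa$. If $\e>0$, then
\begin{equation}\label{eq:main}
 \Rb(q_{J_\e}\circ r)-\Rb(g)\le\tfrac12\Psi^{-1}(\e)+3\|g\|_\sR+C_0\,\rho(\sR).
\end{equation}
If $\e=0$, the threshold zero can be used:
\begin{equation}\label{eq:exact}
 R_{\ell_2}(r)-\Rb(g)\le\frac V\kappa\|g\|_\sR+C_0\,\rho(\sR).
\end{equation}
\end{theorem}

For $\Rall$, the last two terms of \eqref{eq:main} vanish. The resulting excess error bound, for the randomized threshold, has a leading constant $2\sqrt2$ times smaller than that of \citet{MACC}. For non-decreasing rejectors, these terms vanish for every non-decreasing rule. We then obtain a bound against the best rejector of the same family. Its case $\e=0$ is the classical level-set property of isotonic regression \citep{Barlow}.

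For a ball $B\sR$ with $\sR$ Markov, take $f\in\sR$, a margin $\mu>0$, and $g=\clip_{[0,1]}(\frac12+\frac f{2\mu})$. Since $2\mu g\in\sR$, we get
\[
 \Rb(q_{J_\e}\circ r)\le R_{\ell_2}(f)+\Prob(|f(x)|\le\mu)+\frac3{2\mu B}+\tfrac12\Psi^{-1}(\e).
\]
The rejection loss of $f$ appears with coefficient one, and nothing is assumed about $\eta$.

For Markov sets, the proof of \eqref{eq:general} uses only convexity and a decomposition of the form \eqref{eq:decomp}. It therefore applies to the cross-entropy loss, with the logit centered at $\log\frac{1-c}c$. There $\Lambda(s)=s$ and $0\le\Phi(s)\le s^2/8$, so the window $[-\sqrt{8\e},\sqrt{8\e}]$ gives the bound $\sqrt{\e/8}+V\|g\|_\sR$.

The same argument controls the trade-off between error and coverage, with a single rejector trained at a single cost.

\begin{corollary}\label{cor:coverage}
Let $r$ minimize $R_{\ell_1}$ over a Markov set $\sR$, and let $\theta\in(s_{c-1},s_c)$. Every rule $g$ with coverage $\E[g]\ge\Prob(r(x)>\theta)$ satisfies
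\[
 \Prob(a=-1,\ r(x)>\theta)\le\E[\Ind_{a=-1}\,g(x)]+3\|g\|_\sR.
\]
\end{corollary}

\subsection{Optimality and characterization}

The first two terms are already needed for a set of defect zero.

\begin{proposition}\label{prop:tight}
Let $\sR$ be the set of $1$-Lipschitz functions on $\Rset$.
\begin{enumerate}
\item[(i)] The factor $\frac12$ in \eqref{eq:main} cannot be decreased. This remains true if $q_{J_\e}$ is replaced by any map $\Rset\to[0,1]$ chosen with knowledge of the distribution, and $3$ by any constant.
\item[(ii)] The factor $V/\kappa$ in \eqref{eq:exact} cannot be multiplied by a constant smaller than one. Moreover, there are a distribution, an exact minimizer $r$ and $k>0$ such that, for every $t\in(0,1]$, some rule with $\|g\|_\sR=t$ has $R_{\ell_2}(r)-\Rb(g)\ge kt$.
\end{enumerate}
\end{proposition}

The third term is needed for \emph{every} closed set. We say that a hypothesis set \emph{fails by $\Delta$}, with tolerances $\e_0,\theta_0>0$, if the following holds under some finitely supported distribution: every member $r$ with estimation error at most $\e_0$ satisfies
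\[
 R_{\ell_2}(r-\theta)\ge c+\Delta\qquad\text{for all }|\theta|\le\theta_0.
\]
Such rejectors lose to the rule $g=0$, whose gauge is zero.

\begin{theorem}\label{th:converse}
Let $\sR$ be admissible and closed, and let $0<\Delta<2c(1-c)\rho(\sR)$. Then $B\sR$ fails by $\Delta$ for all sufficiently small $B>0$.
\end{theorem}

Thus the smallest constant that can replace $C_0\rho(\sR)$ in \eqref{eq:main}, simultaneously for all radii, lies between $2c(1-c)\rho(\sR)$ and $C_0\rho(\sR)$. In particular, we can say exactly when it is zero.

\begin{corollary}\label{cor:iff}
For a closed admissible set $\sR$, the following are equivalent.
\begin{enumerate}
\item[(i)] The set $\sR$ is Markov.
\item[(ii)] For all $B,\e>0$, all distributions, all rules $g$, and all $r\in B\sR$ with estimation error at most $\e$,
\[
 \Rb(q_{J_\e}\circ r)-\Rb(g)\le\tfrac12\Psi^{-1}(\e)+3\|g\|_\sR/B.
\]
\item[(iii)] No set $B\sR$ fails by a positive amount.
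\end{enumerate}
\end{corollary}

Theorem~\ref{th:converse} cannot extend to large radii in general, since on a finite domain a large ball may contain every Bayes score. For smooth families, however, the failure persists.

\begin{proposition}\label{prop:smooth}
Let $\sR$ be admissible and let $\sX$ contain a line segment. Suppose that, along this segment, the members of $\sR$ are differentiable, their derivatives have a common modulus of continuity, and one member is not constant. Then $\rho(\sR)=\frac12$. Moreover, for every $0<\Delta<c(1-c)$, the set $B\sR$ fails by $\Delta$ for all sufficiently large $B$, with tolerances independent of $B$.
\end{proposition}

This covers affine functions, Gaussian kernel balls with a bias, and H\"older balls of order in $(1,2]$. On the H\"older scale, order one is therefore the exact boundary for a bound without a gap.

\section{Application to arbitrary families}
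\label{sec:application}

A family that is not Markov, or not even convex, can be repaired by closing it under the operation of Proposition~\ref{prop:layer}. Let $\sF$ be any non-empty family of rejectors with values in $[-1,1]$. Clipping to this range preserves decisions and, by Lemma~\ref{lem:calibration}, does not increase the surrogate loss. Let $\sG$ be any non-empty family of rules. Fix $B>0$ and $0<\e\le\Psi(1-c)$. With $J=J_\e$ and $\tau=L_J/B$, define
\[
 T_gr=\frac{r-\clip_J\circ\, r+q_J^{-1}\circ g}{1+\tau}.
\]
Let $\sF_0=\sF$, $\sF_{k+1}=\{T_gr:r\in\sF_k,\ g\in\sG\}$ and $\sN=\bigcup_{k\ge0}\sF_k$. A member of $\sN$ is a member of $\sF$ followed by a chain of soft-thresholding units, each of which receives one rule as a side input. We write $\Rad(\sF)=\frac1m\E_\sigma\sup_{f\in\sF}\sum_i\sigma_if(x_i)$ for the empirical Rademacher complexity.

\begin{theorem}\label{th:enlarge}
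For every distribution, every $r\in\sN$ with estimation error at most $\e$ satisfies
\[
 \Rb(q_J\circ r)-\inf_{g\in\sG}\Rb(g)\le\tfrac12\Psi^{-1}(\e)+\frac3B.
\]
For every sample of size $m\ge2$, with $n=\lceil\log m/\log(1+\tau)\rceil$,
\[
 \Rad(\sN)\le\max\big\{\Rad(\sF),\,B\,\Rad(\sG)\big\}+\sqrt{\frac{2\log(n+1)}m}+\frac2m.
\]
\end{theorem}

For example, let $\sF$ have pseudo-dimension at most $d\ge1$, and let $\sG=\{\Ind_{f>0}:f\in\sF\}$. This includes clipped linear functions and ReLU networks of fixed architecture. Both complexities are $O(\nu)$, where $\nu=\sqrt{(d\log m+\log(1/\xi))/m}$ and $\xi\in(0,1)$. For small $\nu$, take $B=\nu^{-1/3}$ and let $\e$ be a large constant multiple of $\nu^{2/3}$. Lemma~\ref{lem:window} gives $1/\tau=O(\nu^{-2/3})$, so $\Rad(\sN)=O(\nu^{2/3})$.

By the Rademacher bound for bounded Lipschitz losses \citep{FML}, an empirical surrogate minimizer $\widehat r$ over $\sN$ then has estimation error at most $\e$ with probability at least $1-\xi$. On that event,
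\[
 \Rb(q_J\circ\widehat r)\le R^*_{\ell_2,\sF}+O(\nu^{1/3}),\qquad
 R_{\ell_1}(\widehat r)\le R^*_{\ell_1,\sF}+O(\nu^{2/3}),
\]
with constants depending only on $\alpha$ and $c$. One rejector thus competes with $\sF$ in both losses, for every distribution. This is a statistical statement only. Minimization over $\sN$ is not a convex problem, and the first rate is slower than that of minimizing the empirical rejection loss directly.

\section{Conclusion}

We removed the minimizability gap from the consistency bound for learning to reject with a fixed predictor, for all convex families with a free bias. What replaces it is the norm of the competitor and a distribution-free defect, and both are necessary. Among closed families, the defect vanishes exactly for those stable under monotone contractions. This gives a criterion for choosing a regularizer that can be checked before any data is seen. The best constant in front of the defect, and the best rate in Section~\ref{sec:application}, remain open.

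\begin{thebibliography}{99}\small
\bibitem[Awasthi et~al.(2022)]{Awasthi} P.~Awasthi, A.~Mao, M.~Mohri, and Y.~Zhong. $H$-consistency bounds for surrogate loss minimizers. In \emph{ICML}, 2022.
\bibitem[Barlow et~al.(1972)]{Barlow} R.~Barlow, D.~Bartholomew, J.~Bremner, and H.~Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.
\bibitem[Bartlett et~al.(2006)]{BJM} P.~Bartlett, M.~Jordan, and J.~McAuliffe. Convexity, classification, and risk bounds. \emph{JASA}, 2006.
\bibitem[Ben-David et~al.(2012)]{BenDavid} S.~Ben-David, D.~Loker, N.~Srebro, and K.~Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In \emph{ICML}, 2012.
\bibitem[Beurling and Deny(1958)]{BeurlingDeny} A.~Beurling and J.~Deny. Espaces de Dirichlet~I. \emph{Acta Mathematica}, 1958.
\bibitem[B{\l}asiok et~al.(2024)]{Blasiok} J.~B{\l}asiok, P.~Gopalan, L.~Hu, A.~T. Kalai, and P.~Nakkiran. Loss minimization yields multicalibration for large neural networks. In \emph{ITCS}, 2024.
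\bibitem[Cao et~al.(2025)]{Cao} Y.~Cao, H.~Bao, L.~Feng, and B.~An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel--Young losses. arXiv:2505.09432, 2025.
\bibitem[Chow(1970)]{Chow} C.~K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Transactions on Information Theory}, 1970.
\bibitem[Cipriani and Grillo(2003)]{CiprianiGrillo} F.~Cipriani and G.~Grillo. Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces. \emph{J. Reine Angew. Math.}, 2003.
\bibitem[Cortes et~al.(2016)]{Cortes} C.~Cortes, G.~DeSalvo, and M.~Mohri. Learning with rejection. In \emph{ALT}, 2016.
\bibitem[Gopalan et~al.(2023)]{LossOI} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.
\bibitem[Gopalan et~al.(2026)]{Smooth} P.~Gopalan, K.~Stavropoulos, K.~Talwar, and P.~Tankala. The importance of being smoothly calibrated. arXiv:2603.16015, 2026.
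\bibitem[Kitagawa et~al.(2021)]{Kitagawa} T.~Kitagawa, S.~Sakaguchi, and A.~Tetenov. Constrained classification and policy learning. arXiv:2106.12886, 2021.
\bibitem[Long and Servedio(2010)]{LongServedio} P.~Long and R.~Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 2010.
\bibitem[Mao et~al.(2023)]{TwoStage} A.~Mao, C.~Mohri, M.~Mohri, and Y.~Zhong. Two-stage learning to defer with multiple experts. In \emph{NeurIPS}, 2023.
\bibitem[Mao et~al.(2024a)]{Growth} A.~Mao, M.~Mohri, and Y.~Zhong. A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968, 2024.
\bibitem[Mao et~al.(2024b)]{Enhanced} A.~Mao, M.~Mohri, and Y.~Zhong. Enhanced $H$-consistency bounds. arXiv:2407.13722, 2024.
\bibitem[Mohri et~al.(2023)]{MACC} C.~Mohri, D.~Andor, E.~Choi, and M.~Collins. Learning to reject with a fixed predictor: Application to decontextualization. arXiv:2301.09044, 2023.
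\bibitem[Mohri et~al.(2018)]{FML} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.
\bibitem[Mohri and Zhong(2026)]{LinearCore} M.~Mohri and Y.~Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
\bibitem[Nagumo(1942)]{Nagumo} M.~Nagumo. \"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen. \emph{Proc. Phys.-Math. Soc. Japan}, 1942.
\bibitem[Rockafellar(1970)]{Rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Scott(2012)]{Scott} C.~Scott. Calibrated asymmetric surrogate losses. \emph{Electronic Journal of Statistics}, 2012.
\bibitem[Zhang(2004)]{Zhang} T.~Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Annals of Statistics}, 2004.
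\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Calibration gaps and windows}

\begin{proof}[Proof of Lemma~\ref{lem:calibration}]
For $u\le c$, we have $\Ic-Au\ge e^{-\alpha/2}>0$, so $C(\cdot,u)$ is strictly convex. Since $c\beta=\alpha\Ic/2$, its derivative vanishes when $e^{(\alpha/2+\beta)s}=\Ic/(\Ic-Au)$. This gives $s_u$, and substitution gives $\psi$. Differentiating, we find $\psi(0)=\psi'(0)=0$ and
\[
 \psi''(u)=k\,(1-Au/\Ic)^{-1-\gamma},\qquad k=\gamma A^2/\Ic.
\]
This is positive and increasing in $u$. Hence $\Psi$ is a convex increasing bijection, $\Psi(|u|)\le\psi(u)$, and $\psi(u)\sim ku^2/2$ as $u\to0$.

Let $b=A/(2\Ic)$. For $z\ge0$, we have $(1+z)^{1+\gamma}\le(1+z)^{3/2}\le(1+z/2)^3$. Thus $\Psi''(t)\ge k(1+bt)^{-3}$. Integrating twice gives $\Psi(t)\ge kt^2/(2+2bt)$. If $\Psi(t)=\e$, it follows that $t\le\sqrt{2\e/k}+2b\e/k$, which is \eqref{eq:inverse}.

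For $u\in[c-1,c]$, both $\Ic$ and $\Ic-Au$ lie in $[e^{-\alpha/2},e^{\alpha/2}]$, so $|s_u|\le2\gamma\le1$. By convexity, $\psi(u)\le|\partial_sC(0,u)|\,|s_u|=\kappa|u||s_u|\le\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
By \eqref{eq:rule}, the conditional excess rejection loss is $|u|$ where $\Ind_{r>0}\ne\Ind_{u>0}$, and zero elsewhere. In the first case, $0$ lies between $r(x)$ and $s_u$. Hence $C(r(x),u)-C(s_u,u)\ge\psi(u)\ge\Psi(|u|)$. Jensen's inequality gives the bound. For sharpness, take $u\equiv-t$ and a positive constant $r$ tending to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
We have $\theta_-<0$. Convexity gives $\Lambda(-\theta_-)\ge-\Lambda(\theta_-)$, so $0<\theta_+\le-\theta_-$. As $\e\to0$, we have $-\theta_-=\Theta(t)=\Theta(\sqrt\e)$.

As a function of $z=e^{\alpha s/2}$, $\Phi$ equals $\Ic(z-1)+c(z^{-2\beta/\alpha}-1)$. It vanishes with its derivative at $z=1$, and its second derivative is positive and decreasing. The endpoints of $J_\e$ are symmetric about $z=1$. Therefore $\delta_{J_\e}=\Phi(\theta_-)$, and by \eqref{eq:decomp},
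\[
 \e=\psi(-t)=-t\Lambda(\theta_-)-\Phi(\theta_-)=\tfrac t2\lambda_{J_\e}-\delta_{J_\e}.
\]
Finally, $A/\Ic\le e^\alpha-1$ and $\alpha\gamma\le\alpha e^{-\alpha/2}\le2/e$. So for $-2\le u\le c$,
\begin{equation}\label{eq:three}
 \frac\kappa{\Lambda'(s_u)}=(1-Au/\Ic)^\gamma\le(2e^\alpha)^\gamma\le\sqrt2\,e^{2/e}<3.
\end{equation}
The case $u=-t$ is the last claim.
\end{proof}

\subsection{$\sH$-consistency bound}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
Fix $x$. Write $s=r(x)$, $\bar s=\clip_J(s)$, $z=q_J^{-1}(g(x))\in J$ and $u=u(x)$, so that $\widetilde r(x)=s-\bar s+z$. The function $y\mapsto C(\bar s+y,u)-C(z+y,u)$ is non-decreasing if $\bar s\ge z$ and non-increasing if $\bar s\le z$, by convexity. If $s-\bar s>0$, then $\bar s=\theta_+\ge z$. If $s-\bar s<0$, then $\bar s=\theta_-\le z$. In all cases, its value at $y=s-\bar s$ is at least its value at $y=0$. Using \eqref{eq:decomp}, we obtain
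\begin{align*}
 C(s,u)-C(\widetilde r(x),u)
 &\ge C(\bar s,u)-C(z,u)\\
 &=\Phi(\bar s)-\Phi(z)+u\,[\Lambda(z)-\Lambda(\bar s)]\\
 &\ge-\delta_J+\lambda_J\,u\,[g(x)-q_J(s)].
\end{align*}
Since $\widetilde r-r$ is bounded, $R_{\ell_1}(\widetilde r)$ is finite. Take expectations and apply \eqref{eq:rule}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $R^*=R^*_{\ell_1,\sR}$, $\rho=\rho(\sR)$ and $L=L_J$. We have $V\ge0$ because $0\in\sR$, and $V\le\E[\psi(u)]\le\kappa$ by Lemma~\ref{lem:calibration}. Fix $t>\|g\|_\sR$, so that $Lg\in Lt\sR$. Let $\widetilde r$ be as in Proposition~\ref{prop:layer}.

We first show that $\widetilde r$ is close to a dilate of $\sR$. Applying \eqref{eq:defect} with $\chi=\clip_J$ gives
\[
 \dist(r-\clip_J\circ\, r,\sR)\le\rho|J|.
\]
Next, define $\chi(s)=s-q_J^{-1}(s/L)$ on $[0,L]$ and extend it by constants. This is a monotone contraction with $\osc\chi=L-|J|$, and $q_J^{-1}\circ g=Lg-\chi\circ(Lg)$. The set $Lt\sR$ also has defect $\rho$, so
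\[
 \dist(q_J^{-1}\circ g,Lt\sR)\le\rho(L-|J|).
\]
By convexity, $\sR+Lt\sR=(1+Lt)\sR$. Adding the two estimates gives
\begin{equation}\label{eq:near}
 \dist\big(\widetilde r,(1+Lt)\sR\big)\le\rho L.
\end{equation}

We now bound the surrogate risk on this dilate. For $f\in(1+Lt)\sR$, convexity of the loss gives
\begin{equation}\label{eq:dilate}
 R^*\le R_{\ell_1}\Big(\frac f{1+Lt}\Big)\le\frac{R_{\ell_1}(f)+Lt\,R_{\ell_1}(0)}{1+Lt},
 \quad\text{so}\quad R_{\ell_1}(f)\ge R^*-LtV.
\end{equation}
Let $b>\rho L$. By \eqref{eq:near}, some such $f$ is within $b$ of $\widetilde r$. Since $\beta>\alpha/2$, moving a score by at most $b$ changes the loss by a factor of at most $e^{\beta b}$. Hence
\[
 R_{\ell_1}(\widetilde r)\ge e^{-\beta b}(R^*-LtV)\ge R^*-\beta bR^*-LtV.
\]
Let $b\downarrow\rho L$ and $t\downarrow\|g\|_\sR$. Since $R_{\ell_1}(r)\le R^*+\e$, Proposition~\ref{prop:layer} yields
\[
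 \lambda_J\big[\Rb(q_J\circ r)-\Rb(g)\big]\le\e+\delta_J+L\big(V\|g\|_\sR+\beta R^*\rho\big).
\]
Dividing by $\lambda_J=L\kappa_J$ proves \eqref{eq:general}.

Inequality \eqref{eq:main} is trivial if $\Psi^{-1}(\e)>2$, because rejection losses lie in $[0,1]$. Otherwise it follows from \eqref{eq:general} and Lemma~\ref{lem:window}, using $V\le\kappa$ and $R^*\le R_{\ell_1}(0)\le e^{\alpha/2}+c$.

For \eqref{eq:exact}, take $J=[0,h]$ and let $h\downarrow0$. Then $\kappa_J=\kappa$, $\delta_J/\lambda_J=\Phi(h)/\Lambda(h)\to0$, and $q_J(s)\to\Ind_{s>0}$ for every $s$. The claim follows by bounded convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
We may assume $\|g\|_\sR<\infty$. Write $\theta=s_{u'}$ with $u'\in(c-1,c)$. The expression $\Phi-u\Lambda$ in \eqref{eq:decomp} equals $(\Phi-u'\Lambda)-(u-u')\Lambda$. Using this form in the last display of the proof of Proposition~\ref{prop:layer}, and leaving the rest of the proof of \eqref{eq:general} unchanged, we get
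\[
 \E[(u-u')(g-q_J\circ r)]\le\frac{\osc\big((\Phi-u'\Lambda)|_J\big)}{\lambda_J}+\frac{V\|g\|_\sR}{\kappa_J}.
\]
Take $J=[\theta,\theta+h]$ and let $h\downarrow0$. The first term tends to zero because $\Phi-u'\Lambda$ has zero derivative at $\theta$. The second is at most $3\|g\|_\sR$ by \eqref{eq:three}. Since $u-u'=(c-u')-(1-\eta)$, we conclude that
\[
 \E[(1-\eta)(\Ind_{r>\theta}-g)]\le3\|g\|_\sR+(c-u')\,\E[\Ind_{r>\theta}-g]\le3\|g\|_\sR.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
(i) Take two equally likely points at distance $D\ge2$, with $u=t$ and $u=-t$, where $0<t<\min\{c,1-c\}$. Since $|s_u|\le1$, a member of $\sR$ attains both Bayes scores. The rejector $r=0$ thus has estimation error $\e=\frac12(\psi(t)+\psi(-t))$, and $\Psi^{-1}(\e)\sim t$ as $t\to0$. Every rule that depends on $x$ only through $r(x)$ is constant and has loss $c$. The Bayes rule has loss $c-t/2$ and extends to a rule of gauge $1/D$. Let $D\to\infty$ and then $t\to0$.

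(ii) Let $w=\frac12\min\{c,1-c\}$ and $r(x)=x$. Take equally likely points $h$ and $2h$, and define $u_1,u_2$ at these points by
\[
 \partial_sC(h,u_1)=\kappa w,\qquad \partial_sC(2h,u_2)=-\kappa w.
\]
By \eqref{eq:decomp}, $u_1=-w+O(h)$ and $u_2=w+O(h)$. These lie in $[c-1,c]$ for small $h>0$. For $f\in\sR$, convexity gives
\[
 R_{\ell_1}(f)-R_{\ell_1}(r)\ge\tfrac12\kappa w\,[h-(f(2h)-f(h))]\ge0.
\]
So $r$ is an exact minimizer, and \eqref{eq:decomp} gives $V=\frac12\kappa wh+O(h^2)$. The rule $g(x)=\clip_{[0,1]}(1-t(2h-x))$ has gauge $t$. Since $r$ accepts both points,
\[
 R_{\ell_2}(r)-\Rb(g)=-\tfrac12u_1th=(1+O(h))\,\frac V\kappa\,t.
\]
Letting $h\to0$ proves the first claim, and fixing a small $h$ proves the second.
\end{proof}

The remaining lower bounds rest on the next lemma. It builds a distribution for which the surrogate risk has a prescribed gradient at a prescribed point.

\begin{lemma}\label{lem:realize}
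Let $S$ be finite. Let $v,w\in\Rset^S$ have no zero entries, with $\sum_xw_x=0$ and $\|w\|_1=1$. Suppose that
\[
 0<\Delta<-2c(1-c)\sum_{x:\,v_x>0}w_x.
\]
For every sufficiently small $b>0$, there are a distribution on $S\times\{-1,+1\}$ and numbers $k,\e_1,\theta_0>0$ with the following property. If $f\in\Rset^S$ satisfies
\begin{equation}\label{eq:realize}
 R_{\ell_1}(f)-R_{\ell_1}(bv)+k\langle w,f-bv\rangle<\e_1,
\end{equation}
then $R_{\ell_2}(f-\theta)\ge c+\Delta$ for all $|\theta|\le\theta_0$.
\end{lemma}

\begin{proof}
Set $(p_x,\bar u_x)=(2(1-c)w_x,\,c)$ if $w_x>0$, and $(p_x,\bar u_x)=(2c|w_x|,\,c-1)$ if $w_x<0$. The positive and negative parts of $w$ each sum to $\frac12$. Hence $p$ is a probability vector, and $p_x\bar u_x=2c(1-c)w_x$. Choose $\xi\in(0,1)$ with $-\xi\sum_{v_x>0}p_x\bar u_x>\Delta$, and define
\[
 u_x=\frac{\kappa\xi\bar u_x+\Phi'(bv_x)}{\Lambda'(bv_x)}.
\]
As $b\to0$, we have $u_x\to\xi\bar u_x\in(c-1,c)$. For small $b$, the pair $(p,u)$ therefore defines a distribution, and $\Rb(\Ind_{v>0})\ge c+\Delta$ by \eqref{eq:rule}.

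By construction, $p_x\partial_sC(bv_x,u_x)=-kw_x$ with $k=2c(1-c)\kappa\xi$. The left-hand side of \eqref{eq:realize} thus equals $\sum_xp_xD_x(f_x)$, where
\[
 D_x(s)=C(s,u_x)-C(bv_x,u_x)-\partial_sC(bv_x,u_x)(s-bv_x).
\]
Each $D_x$ is non-negative, strictly convex and zero only at $bv_x$. Put $\theta_0=\frac b2\min_x|v_x|$ and $\e_1=\min_{x,\pm}p_xD_x(bv_x\pm\theta_0)>0$. Then \eqref{eq:realize} forces $|f_x-bv_x|<\theta_0$ for all $x$. So $f-\theta$ has the signs of $v$ whenever $|\theta|\le\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Let $\rho'=\Delta/(2c(1-c))<\rho(\sR)$. There are $r\in\sR$ and a bounded monotone contraction $\chi$ such that $y=r-\chi\circ r$ satisfies $\dist(y,\sR)>\rho'\osc\chi$.

\emph{Step 1: reduction to a finite set.} Choose $b'$ with $\rho'\osc\chi<b'<\dist(y,\sR)$. Suppose that for every finite $S\subseteq\sX$, some $r_S\in\sR$ is within $b'$ of $y$ on $S$. By Tychonoff's theorem, the net $(r_S)$ has a cluster point in $[-\infty,\infty]^\sX$. This point is within $b'$ of $y$ everywhere, and it belongs to $\sR$ by closedness. That contradicts the choice of $b'$.

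So there is a finite $S$ on which no member of $\sR$ is within $b'$ of $y$. Let $K\subseteq\Rset^S$ be the closure of the set of restrictions of members of $\sR$. It is convex and invariant under the addition of constants. With $d=\dist(\cdot,K)$, we have
\begin{equation}\label{eq:far}
 d(y)>\rho'\osc\chi.
\end{equation}

\emph{Step 2: a normal vector that is negative on a level set.} For $v\in K$, let
\[
 W(v)=\{w:\|w\|_1\le1,\ \langle w,v'-v\rangle\le0\text{ for all }v'\in K\},
\]
and put
\[
 \rho_0=\sup\{-\langle w,\Ind_{v>\theta}\rangle: v\in K,\ w\in W(v),\ \theta\in\Rset\}\ge0.
\]
We claim that $\rho_0>\rho'$. The function $d$ is convex, is $1$-Lipschitz for the supremum norm, and vanishes on $K$. Its subgradients at $v\in K$ therefore lie in $W(v)$. The directional derivative of a finite convex function is the support function of its subdifferential \citep[Theorem~23.4]{Rockafellar}. Hence, for each $v\in K$ and $\theta\in\Rset$,
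\begin{equation}\label{eq:directional}
 d(v-h\Ind_{v>\theta})\le\rho_0h+o(h)\qquad\text{as }h\downarrow0.
\end{equation}

Define $P^\theta_t(s)=s-\min\{t,(s-\theta)_+\}$ for $t\ge0$, acting on vectors coordinatewise. These maps are $1$-Lipschitz and satisfy $P^\theta_{t+h}=P^\theta_h\circ P^\theta_t$. Fix $z\in\Rset^S$ and $t\ge0$, and let $v\in K$ be a nearest point to $P^\theta_tz$. Since $S$ is finite, $P^\theta_hv=v-h\Ind_{v>\theta}$ for small $h$. By \eqref{eq:directional},
\[
 d(P^\theta_{t+h}z)\le\|P^\theta_hP^\theta_tz-P^\theta_hv\|_\infty+d(P^\theta_hv)
 \le d(P^\theta_tz)+\rho_0h+o(h).
\]
The continuous function $t\mapsto d(P^\theta_tz)$ thus has upper right derivative at most $\rho_0$ everywhere. It follows that
\begin{equation}\label{eq:flow}
 d(P^\theta_tz)\le d(z)+\rho_0t.
\end{equation}

Let $z_1<\dots<z_n$ be the values of $r$ on $S$, and let $t_j=\chi(z_{j+1})-\chi(z_j)\in[0,z_{j+1}-z_j]$. Apply $P^{z_j}_{t_j}$ to $r$ successively for $j=n-1,\dots,1$. Step $j$ lowers by $t_j$ exactly the coordinates whose original value exceeds $z_j$. The final vector is therefore $y+\chi(z_1)$. Since $d(r)=0$ and $d$ is unchanged by adding constants, \eqref{eq:flow} gives
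\[
 d(y)\le\rho_0\sum_jt_j\le\rho_0\osc\chi.
\]
Together with \eqref{eq:far}, this proves the claim.

\emph{Step 3: the distribution.} Choose $v\in K$, $w\in W(v)$ and $\theta$ with $-\langle w,\Ind_{v>\theta}\rangle>\rho'$. Invariance of $K$ under constants gives $\sum_xw_x=0$. It also lets us subtract from $v$ a constant slightly larger than $\theta$. After this, $v$ has no zero entries and the level set is $\{v>0\}$. Rescale $w$ so that $\|w\|_1=1$, and discard the points where $w_x=0$.

Lemma~\ref{lem:realize} now applies with $b=B$, for all small $B$. Let $f\in B\sR$ have estimation error at most $\e_0=\e_1/2$. The vector $Bv$ is a limit of restrictions of members of $B\sR$, so $R_{\ell_1}(f)\le R_{\ell_1}(Bv)+\e_0$. Also $\langle w,f-Bv\rangle\le0$, because $w\in W(v)$. Thus \eqref{eq:realize} holds, and $B\sR$ fails by $\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
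Theorem~\ref{th:main}, applied to $B\sR$, shows that (i) implies (ii).

Suppose that $B\sR$ fails by $\Delta>0$. Take $\e\le\e_0$ so small that $J_\e\subseteq[-\theta_0,\theta_0]$ and $\frac12\Psi^{-1}(\e)<\Delta$. Then (ii) is violated with $g=0$. So (ii) implies (iii).

Under (iii), Theorem~\ref{th:converse} gives $\rho(\sR)=0$. Let $r\in\sR$, let $\varphi$ be a monotone contraction, and put $\chi_n=\clip_{[-n,n]}\circ(\mathrm{id}-\varphi)$. By \eqref{eq:defect} and closedness, $r-\chi_n\circ r\in\sR$. These functions converge pointwise to $\varphi\circ r$, which proves (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $\omega$ be a non-decreasing common modulus of continuity of the derivatives. Choose the origin in the interior of the segment, the orientation, and $f_0\in\sR$, so that $f_0(0)=0$ and $p=f_0'(0)>0$.

For small $h>0$, let $\chi=\clip_{[0,f_0(h^2)]}$, so that $\osc\chi\sim ph^2$. The function $y=f_0-\chi\circ f_0$ vanishes at $0$ and $h^2$, and $y(h)\sim ph$. If $f\in\sR$ is within $\osc\chi$ of $y$, then $(f(h)-f(0))/h=p+o(1)$. By the mean value theorem and the modulus $\omega$, also $(f(h^2)-f(0))/h^2=p+o(1)$, uniformly in $f$. Hence
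\[
 \max\{|f(0)|,|f(h^2)|\}\ge\big(\tfrac12-o(1)\big)\osc\chi.
\]
This proves $\rho(\sR)=\frac12$.

Next, choose $\zeta\in(0,1)$ with $\Delta<c(1-c)(1-\zeta)$. Apply Lemma~\ref{lem:realize} to
\[
 S=\{0,\zeta,1\},\qquad v_x=x-\zeta/2,\qquad w=\tfrac12(1-\zeta,\,-1,\,\zeta).
\]
Fix a small $b$, together with the resulting distribution and $k,\e_1,\theta_0$. The vector $w$ is orthogonal to all affine functions on $S$, including $v$. For large $B$, define $h$ by
\[
 Bh=\min\big\{B^{1/2},\ \omega(B^{-1/2})^{-1/2}\big\},
\]
with $0^{-1/2}=\infty$. As $B\to\infty$, we have $h\to0$, $Bh\to\infty$ and $Bh\,\omega(h)\to0$.

Place the distribution on the points $0,\zeta h,h$ of the segment. Every $f\in B\sR$ is within $Bh\,\omega(h)$ of an affine function on $[0,h]$. So $|\langle w,f-bv\rangle|\le Bh\,\omega(h)=o(1)$. The function $b\,(f_0/(ph)-\zeta/2)$ belongs to $B\sR$ for large $B$, and its three values converge to $bv$. So $R^*_{\ell_1,B\sR}\le R_{\ell_1}(bv)+o(1)$. For large $B$, every $f\in B\sR$ with estimation error at most $\e_1/2$ therefore satisfies \eqref{eq:realize}.
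\end{proof}

\subsection{Arbitrary families}

\begin{proof}[Proof of Theorem~\ref{th:enlarge}]
Let $r\in\sN$ and $g\in\sG$. With $\widetilde r$ as in Proposition~\ref{prop:layer}, we have $\widetilde r/(1+\tau)=T_gr\in\sN$. The computation in \eqref{eq:dilate} and Lemma~\ref{lem:calibration} give
\[
 R_{\ell_1}(\widetilde r)\ge R^*_{\ell_1,\sN}-\tau\big(R_{\ell_1}(0)-R^*_{\ell_1,\sN}\big)\ge R^*_{\ell_1,\sN}-\tau\kappa.
\]
By Proposition~\ref{prop:layer} and Lemma~\ref{lem:window},
\[
 \Rb(q_J\circ r)-\Rb(g)\le\frac{\e+\delta_J}{\lambda_J}+\frac\kappa{\kappa_JB}\le\tfrac12\Psi^{-1}(\e)+\frac3B.
\]

Since $\e\le\Psi(1-c)$, Lemmas~\ref{lem:calibration} and~\ref{lem:window} give $J\subseteq[-1,1]$. We have $\min\{r,\theta_-\}\le\widetilde r\le\max\{r,\theta_+\}$, so all members of $\sN$ take values in $[-1,1]$. The contraction lemma states that $\Rad(\varphi\circ\sF)\le L\,\Rad(\sF)$ for every $L$-Lipschitz $\varphi$ \citep[Lemma~5.7]{FML}. Applying it to $\mathrm{id}-\clip_J$ and to $q_J^{-1}$, and using $L_J=\tau B$, we get
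\[
 \Rad(\sF_{k+1})\le\frac{\Rad(\sF_k)+\tau B\,\Rad(\sG)}{1+\tau}.
\]
By induction, $\Rad(\sF_k)\le\max\{\Rad(\sF),B\,\Rad(\sG)\}$ for all $k$.

Each $T_g$ is $(1+\tau)^{-1}$-Lipschitz in the supremum norm. For $k>n$, take a member of $\sF_k$ and replace the input of its last $n$ maps by a member of $\sF$. This gives a member of $\sF_n$ within $2(1+\tau)^{-n}\le2/m$ of it. Thus $\Rad(\sN)\le\Rad(\bigcup_{k\le n}\sF_k)+2/m$.

Finally, $Z_k=\frac1m\sup_{f\in\sF_k}\sum_i\sigma_if(x_i)$ changes by at most $2/m$ when one sign changes. By the bounded differences inequality, $Z_k-\E Z_k$ is sub-Gaussian with variance proxy $1/m$. Hence
\[
 \E\max_{k\le n}Z_k\le\max_{k\le n}\E Z_k+\sqrt{2\log(n+1)/m},
\]
which gives the stated bound.
\end{proof}

\end{document}
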